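\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\atr}[1]{\mathtt{#1}}
\newcommand{\logand}{\mathrel{\&}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\title{A complexity dichotomy for\\ monoidal functional dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Entailment of monoidal functional dependencies is known to be decidable in polynomial time for non-contracting theories. We determine how far this extends when theories are drawn from a class of formulas closed under renaming of attributes. For every such class, entailment is in P or is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, the maximal tractable classes are the non-contracting formulas and the members of one explicit three-parameter family. We also give five elementary conditions which together make entailment EXPSPACE-complete. If one of them fails, entailment is in PSPACE, provided that the class has a contracting formula which increases two attributes, or that all its contracting formulas have disjoint sides. An example shows that this proviso cannot be dropped. The same results classify coverability in Petri nets by the shapes of the admitted transitions.
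\end{abstract}

\section{Introduction}\label{sec:intro}
Monoidal functional dependencies (MFDs) were introduced by Vychodil~\cite{Vy} as constraints for databases in which values match to degrees. An MFD is an implication between two conjunctions of attributes. Conjunction is interpreted by an aggregation function which need not be idempotent, so it matters how many times an attribute is used. For instance,
\begin{align}
  (\atr{LOCATION} \logand \atr{AREA}) &\I \atr{PRICE}, \label{eqn:ex1} \\
  (\atr{LOCATION} \logand \atr{AREA}) &\I
  (\atr{LOCATION} \logand \atr{AREA} \logand \atr{PRICE}) \label{eqn:ex2}
\end{align}
are equivalent as ordinary functional dependencies, but \eqref{eqn:ex2} is strictly stronger than \eqref{eqn:ex1} as an MFD. Formulas like \eqref{eqn:ex2}, whose consequent contains the antecedent, are called non-contracting. Vychodil proved that entailment from finite theories is decidable, and gave a polynomial algorithm for theories of non-contracting formulas. He asked for algorithms which go beyond these theories and for bounds on the complexity of entailment.

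For unrestricted theories, the bounds can be read off from the literature. The rewriting characterization of entailment in~\cite{Vy} is the coverability problem for Petri nets, which is EXPSPACE-complete~\cite{Li,Ra}. This does not tell us which formulas may be admitted without losing efficiency. In this paper, we answer that question for all classes of formulas which are closed under renaming of attributes. The class restricts the theory, while the formula to be derived is arbitrary.

Our first result is a dichotomy: for every such class, entailment is in P or is NP-hard (Theorems~\ref{th:easy} and~\ref{th:np}). The non-contracting formulas cannot be extended at all, since adding the renamings of any other non-trivial formula makes entailment NP-hard. There are, however, infinitely many other classes which are maximal in this sense, and we list them all. One of them contains both \eqref{eqn:ex2} and
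\begin{align*}
  &(\atr{LOCATION} \logand \atr{AREA} \logand \atr{AREA} \logand \atr{PRICE}) \I {}\\
  &\qquad(\atr{LOCATION} \logand \atr{AREA} \logand \atr{PRICE} \logand \atr{PRICE}),
\end{align*}
a formula which shifts emphasis from one attribute to another.

Our second result concerns the classes which are as hard as the whole logic. We identify five kinds of formulas, each recognized by counting occurrences of attributes. A class containing all five kinds has EXPSPACE-complete entailment, whatever multiplicities its formulas have (Theorem~\ref{th:hard}). The difficulty is that such a class need not contain any formula which passes on exactly as much as it consumes. We build exact behavior from inexact formulas using sums of unit fractions. For four of the five kinds, absence of the kind puts entailment in PSPACE. For the fifth, this holds when the contracting formulas have disjoint sides (Theorem~\ref{th:pspace}) and fails in general (Theorem~\ref{th:tests}). The second classification thus leaves one family of classes open, whereas the first has no exceptions.

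Section~\ref{sec:prelim} recalls the facts we use, and Section~\ref{sec:classes} introduces classes of formulas and two tools for reductions. Section~\ref{sec:time} proves the dichotomy. Section~\ref{sec:space} deals with polynomial and exponential space. Earlier work is discussed in Section~\ref{sec:relwork} and open problems in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
Let $\Var$ be a denumerable set of \emph{attributes}. A \emph{multiset} is a map $A\colon\Var\to\mathbb{N}=\{0,1,\ldots\}$ with finite support. We say that $p$ \emph{holds} $A(p)$ \emph{tokens}. We write $AB$ for the pointwise sum, $A^k$ for the sum of $k$ copies of $A$, $\top$ for the empty multiset, $A\leq B$ for the pointwise order, and $|A|$ for $\sum_pA(p)$. A \emph{formula} (an MFD) is an expression $E\I F$, where $E$ and $F$ are multisets. A \emph{theory} is a finite set of formulas.

A \emph{step} of a theory $\Gamma$ rewrites a multiset $EG$ to $FG$ for some $E\I F\in\Gamma$, and a \emph{run} is a finite sequence of consecutive steps. Given $A\I B$, a run is \emph{successful} if it leads from $A$ to some $W\geq B$. By \cite[Theorems~3 and~8]{Vy}, the following are equivalent: $\Gamma$ entails $A\I B$ over all integral commutative partially ordered monoids; $A\I B$ is provable from $\Gamma$; there is a successful run. We write $\Gamma\vdash A\I B$ in this case, and work with runs only. Reading attributes as places and formulas as transitions, this is coverability in a Petri net.

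We rely on the following results.
\begin{itemize}
\item
  Deciding $\Gamma\vdash A\I B$ is in EXPSPACE~\cite{Ra}, and it is EXPSPACE-hard even for unary multiplicities~\cite{Li}. Hardness persists for formulas of the forms $x\I y$, $x\I yz$, and $xy\I z$ with distinct $x,y,z$. This follows by the usual splitting of a transition into a chain which first collects and then emits its tokens one at a time.
\item
  If the antecedent of every formula in $\Gamma$ contains at most one attribute, of arbitrary multiplicity, then the existence of a run from $A$ to exactly $B$ is decidable in PSPACE~\cite{MaWe}.
\item
  Satisfiability of sets of clauses, set cover, and $3$-dimensional matching are NP-complete~\cite{Ka}. By repeating a coordinate, so is $k$-dimensional matching for each fixed $k\geq3$.
\end{itemize}

\section{Classes of Formulas}\label{sec:classes}
In this section, we describe the shape of a formula and show how parts of the shape can be disregarded in reductions.

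Consider a formula $E\I F$. An attribute $p$ is its \emph{input} if $E(p)>F(p)$, its \emph{output} if $E(p)<F(p)$, and its \emph{test} if $E(p)=F(p)>0$. The \emph{weight} of $p$ is $|E(p)-F(p)|$, and the \emph{base} of $p$ is $\min(E(p),F(p))$. Formulas without outputs are \emph{trivial}, and deleting them from a theory does not affect entailment. A non-trivial formula is \emph{contracting} if it has an input, and \emph{non-contracting} otherwise. A formula is \emph{pure} if all bases are $0$, i.e., if its two sides are disjoint. A \emph{move} is a formula with one input, one output, and no test.

A \emph{class} is a set $\cC$ of non-trivial formulas which is closed under permutations of $\Var$. We denote by $\Ent(\cC)$ the problem of deciding $\Gamma\vdash A\I B$ for a theory $\Gamma\subseteq\cC$ and an arbitrary $A\I B$. The inclusion $\Gamma\subseteq\cC$ is taken as a promise, so $\cC$ need not be decidable. All our upper bounds hold for multiplicities written in binary. All lower bounds hold for multiplicities written in unary, under polynomial-time many-one reductions.

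A \emph{restriction} of a contracting formula results by erasing some attributes (possibly none) from both sides, so that an input and an output remain. A formula is \emph{available} in $\cC$ if it is a restriction of a member of $\cC$.

\begin{remark}\label{rem:restr}
(a)
A theory which uses available formulas can be completed to a theory in $\cC$ by restoring the erased attributes as fresh ones, private to each formula. Every run of the completed theory projects to a run of the original one. Conversely, a run of length at most $N$ lifts if each private attribute $p$ of $E\I F$ starts with $N\cdot E(p)$ tokens. A reduction may therefore use available formulas whenever its positive instances have successful runs of polynomial length.

(b)
The bound on the length is unnecessary if $\cC$ contains some $E\I F$ with $|F|>|E|$. Indeed, if $p_1,\ldots,p_k$ are the attributes of this formula, its $k$ cyclic renamings together rewrite $(p_1\cdots p_k)^{|E|}$ to $(p_1\cdots p_k)^{|F|}$. So $p_1$ can be made arbitrarily large from a constant initial multiset. It suffices to attach a fresh copy of this theory to every private attribute.
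\end{remark}

Bases cannot be ignored in general, but they can when they are used consistently. We call $\Gamma$ \emph{uniform} if its formulas have no tests and, for every attribute $p$, there are numbers $e_p$ and $c_p$ such that $p$ has base $e_p$ wherever it is an input and base $c_p$ wherever it is an output. A number not determined by this condition is taken to be $0$. Let $\Gamma^\circ$ result by subtracting all bases from both sides of each formula, and put $O(p)=\max(e_p,c_p)$.

\begin{theorem}[removal of bases]\label{th:bases}
If $\Gamma$ is uniform, then $\Gamma^\circ\vdash A\I B$ iff $\Gamma\vdash AO\I BO$, and the successful runs correspond step by step.
\end{theorem}
\begin{proof}
Adding $O$ to a run of $\Gamma^\circ$ gives a run of $\Gamma$. Conversely, take a successful run for $AO\I BO$. No $p$ falls below $O(p)$ in it. If $O(p)=e_p$, this is because a step which decreases $p$ leaves at least $e_p$ tokens. If $O(p)=c_p$, it is because $p$ could never increase again. We may thus subtract $O$ from the whole run. The result is non-negative and the formulas of $\Gamma^\circ$ are pure, so it is a run of $\Gamma^\circ$.
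\end{proof}

\section{Polynomial Time}\label{sec:time}
Let $\cN$ be the class of all non-contracting formulas. For integers $d\geq1$ and $0\leq e\leq c$, let $\cT_{d,e,c}$ consist of the non-contracting formulas $E\I F$ with $E(p)\leq c$ for all $p$, together with the formulas
\begin{align}
  G\,x^{e+d}y^{c} \I G\,x^{e}y^{c+d}, \label{eqn:T}
\end{align}
where $x\neq y$, $G(x)=G(y)=0$, and $G(p)\leq e$ for all $p$. For $\cN$ with unary multiplicities, the next assertion is \cite[Theorem~9]{Vy} and the remark following it.

\begin{theorem}[tractable classes]\label{th:easy}
$\Ent(\cN)$ and all $\Ent(\cT_{d,e,c})$ are in $\mathrm{P}$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the least set of attributes with the following property: if $E\I F\in\Gamma$ is non-contracting and $E(p)\leq A(p)$ for all $p\notin\Omega$, then all outputs of $E\I F$ are in $\Omega$. This set is computable in polynomial time. Starting from $A$, all attributes in $\Omega$ can be made arbitrarily large without changing the others.

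Treat $\cN$ as the case $c=\infty$ with no formulas~\eqref{eqn:T}. We claim that every $W$ reachable from $A$ satisfies
\begin{align}
  \min(W(p),c)\leq A(p) \quad\text{for all } p\notin\Omega. \label{eqn:inv}
\end{align}
Assume \eqref{eqn:inv} for $W$. A non-contracting $E\I F\in\Gamma$ applicable to $W$ has $E(p)\leq\min(W(p),c)\leq A(p)$ outside $\Omega$, so it changes only attributes in $\Omega$. A formula \eqref{eqn:T} applicable to $W$ has $W(y)\geq c$, so $y\in\Omega$ or $A(y)\geq c$. Both kinds of steps thus preserve~\eqref{eqn:inv}. For $\cN$, we conclude that $\Gamma\vdash A\I B$ iff $B(p)\leq A(p)$ for all $p\notin\Omega$.

Now let $\Gamma\subseteq\cT_{d,e,c}$. A step which decreases $p$ leaves at least $e$ tokens, so every reachable $W$ also satisfies
\begin{align}
  W(p)\geq\min(A(p),e) \quad\text{for all } p. \label{eqn:floor}
\end{align}
Call a formula \eqref{eqn:T} in $\Gamma$ \emph{usable} if $(Gy^c)(p)\leq A(p)$ for all $p\notin\Omega$, and view it as an arc from $x$ to $y$. By \eqref{eqn:inv}, no other formula \eqref{eqn:T} is ever applied. We show that $\Gamma\vdash A\I B$ iff the arcs can be assigned non-negative integer flows so that
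\begin{align}
  A(p)+d\bigl(\mathrm{in}(p)-\mathrm{out}(p)\bigr)
  \geq\max\bigl(B(p),\min(A(p),e)\bigr) \quad\text{for all } p\notin\Omega,
  \label{eqn:flow}
\end{align}
where $\mathrm{in}(p)$ and $\mathrm{out}(p)$ are the total flows into and out of $p$. After dividing by $d$ and rounding, this is a network flow problem, solvable in polynomial time.

Counting the steps of a successful run gives such a flow by \eqref{eqn:floor}. Conversely, take a flow and cancel its cycles. First make the attributes in $\Omega$ so large that they never prevent a step and end above $B$. Then process the attributes in a topological order of the flow, applying each outgoing arc as many times as the flow prescribes. We check that each step is possible. The tests succeed by usability and~\eqref{eqn:floor}. The output $y$ has not sent anything yet, so it holds at least $c$ tokens. If the input $x$ is not in $\Omega$, then $A(x)\geq e$, for otherwise no arc enters $x$ and \eqref{eqn:flow} forces $\mathrm{out}(x)=0$. Since $x$ has already received all its inflow, \eqref{eqn:flow} shows that it keeps at least $e$ tokens. By \eqref{eqn:flow} again, the run is successful.
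\end{proof}

We now show that every deviation from these classes causes hardness.

\begin{theorem}[dichotomy]\label{th:np}
If a class $\cC$ is contained neither in $\cN$ nor in any $\cT_{d,e,c}$, then $\Ent(\cC)$ is $\mathrm{NP}$-hard.
\end{theorem}
\begin{proof}
The class contains a contracting formula. We go through seven cases, assuming in each that the earlier ones do not apply. All successful runs we exhibit have polynomial length, so we may use available formulas by Remark~\ref{rem:restr}\,(a). We say that $p$ \emph{starts with} $A(p)$ and \emph{needs} $B(p)$, and unspecified values are $0$. The theories in the first two cases are uniform, and we describe them with bases removed (Theorem~\ref{th:bases}).

\step{Case 1: A contracting formula has at least two inputs or at least two outputs.}
Restrict it to three attributes, none of them a test. Given an instance of $3$-dimensional matching with $q$ elements in each coordinate, put a copy of the restriction on each triple, with coordinates corresponding to its three attributes. Each element in an input coordinate starts with the weight of that coordinate, and each element in an output coordinate needs the weight of that coordinate. An input element allows at most one step, and an output element requires at least one. So successful runs have exactly $q$ steps and correspond to perfect matchings.

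\step{Case 2: The output weight $g$ of an available move differs from the input weight $l$ of an available move.}
The two moves may coincide. Put $a=l/\gcd(l,g)$ and $b=g/\gcd(l,g)$, so that $a+b\geq3$. Take an instance of $(a+b)$-dimensional matching with $q$ elements in each coordinate. For each tuple $t$, introduce an attribute $m_t$, a copy of the first move from each of the first $a$ elements of $t$ to $m_t$, and a copy of the second move from $m_t$ to each of the last $b$ elements of $t$. As in Case~1, let each element of the first $a$ coordinates allow one step, and let each remaining element require one step.

The attributes $m_t$ receive at most $aqg$ tokens in total and must lose at least $bql=aqg$. Hence a successful run uses each element exactly once and leaves each $m_t$ empty. If $m_t$ is entered $i\leq a$ times and left $j$ times, then $ig=jl$, so $(i,j)$ is $(0,0)$ or $(a,b)$. Again, successful runs correspond to perfect matchings.

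\smallskip
From now on, every contracting formula has one input and one output, and all their weights equal the same number $d$. We refer to $d$ tokens as a \emph{packet}, and to $x^{e+d}y^c\I x^ey^{c+d}$ as an \emph{$[e,c]$-arc} from $x$ to $y$. It sends a packet, provided that $x$ keeps at least $e$ tokens and $y$ already holds at least $c$. Instances of set cover have $m\geq1$ elements, $r$ sets, and a bound $k\leq r$. Instances of satisfiability have $n$ variables and $m\geq1$ clauses.

\step{Case 3: An $[e,c]$-arc with $e>c$ is available.}
We reduce from set cover. A source starts with $e+(k+m)d$, each set starts with $e-1\geq c$, and each element starts with $c$ and needs $c+d$. Arcs lead from the source to all sets and from each set to its elements. A set can forward all but one of the packets it receives, and no more. The source has $k+m$ packets to send, of which the elements need $m$. So a successful run exists iff at most $k$ sets cover all elements.

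\step{Case 4: Arcs $[e_1,c_1]$ and $[e_2,c_2]$ with $c_1<c_2$ are available.}
We reduce from satisfiability. Each variable starts with $e_1+d$, and each clause with $e_2+d$. Each literal starts with and needs $c_2-1$. A sink starts with $c_1$ and needs $c_1+(n+m)d$. There are $[e_1,c_1]$-arcs from each variable to its two literals and from each literal to the sink. There are $[e_2,c_2]$-arcs from each clause to its literals.

In a successful run, every variable and every clause sends exactly one packet. The first packet received by a literal cannot come from a clause. Hence the literals chosen by the variables satisfy all clauses. Conversely, given a satisfying assignment, send the packets of the variables and then those of the clauses to true literals. All of them can be forwarded to the sink because $c_2-1\geq c_1\geq e_1$.

\step{Case 5: Arcs $[e_1,c]$ and $[e_2,c]$ with $e_1<e_2\leq c$ are available.}
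Arcs preserve the number of tokens, so if $|A|=|B|$, successful runs end exactly in $B$. Reading runs backwards swaps $A$ with $B$ and turns $[e,c]$-arcs into $[c,e]$-arcs. It therefore suffices to reduce set cover to instances with $|A|=|B|$ which use $[c,e_1]$-arcs and $[c,e_2]$-arcs.

Let $h$ be the least integer with $e_2-1+hd\geq c$, and note that $h\geq1$. A \emph{gate with stock $s$} consists of attributes $p,p'$ and a $[c,e_2]$-arc from $p'$ to $p$. Here $p$ starts with $e_2-1$ and needs $e_2-1+hd$, while $p'$ starts with $c+(h-1+s)d$ and needs $c$. All other arcs are $[c,e_1]$-arcs, and they meet a gate only at $p$. The gate can always receive a packet along such an arc, and we call it \emph{open} once it has done so. Until then, its inner arc is blocked and it sends nothing. After sending, $p$ must retain $h$ packets. Thus an open gate which has received $i$ packets from outside can send a total of $i-1+s$ packets, and no more.

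Put $M=k+m+1$. We use
\begin{itemize}
\item a source which starts with $c+(k+m)d$ and needs $c$;
\item a gate with stock $0$ for each set, and a gate with stock $M$ for each element;
\item gates $z_1,\ldots,z_{mM}$, the last with stock $r-k$ and the others with stock $0$.
\end{itemize}
Arcs lead from the source to all sets, from each set to its elements, from all elements to $z_1$, from each $z_i$ to $z_{i+1}$, and from $z_{mM}$ to all sets. The source and the stocks provide $m+mM+r$ packets. This is the number of gates, so $|A|=|B|$.

Given a cover by exactly $k$ sets, use the source to open these sets and all elements. The stocks of the elements then open all $z_i$, and the stock of $z_{mM}$ opens the remaining sets. After all inner arcs are exhausted, we have reached $B$.

Conversely, a successful run opens all gates. Consider the moment when $z_{mM}$ opens. Each earlier $z_i$ has sent fewer packets than it received, so the elements have sent at least $mM$ packets. So far, the sets have received packets only from the source. If $j$ elements are open, they have therefore sent at most $jM+k+m<(j+1)M$ packets. Hence $j=m$. The open sets cover all elements, have forwarded at least $m$ packets, and retain one packet of the source each. So there are at most $k$ of them.

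\smallskip
In the remaining cases, all available moves are $[e,c]$-arcs for a single pair $e\leq c$. Both reductions are from satisfiability.

\step{Case 6: A contracting formula has a test with base $t>e$.}
An arc may now be \emph{guarded} by a third attribute, which must hold at least $t$ tokens. Each literal and each clause starts with $t-1+d$ and needs $t-1$. For $1\leq i\leq n$ and $1\leq j\leq m$, there are attributes $s_i$, $u_{i,0},\ldots,u_{i,m}$, and $w_j$, all starting with $c$. Of these, $s_i$, $u_{i,m}$, and $w_j$ need $c+d$, and the others need $c$. The arcs lead
\begin{itemize}
\item from both literals of the $i$th variable to $s_i$ and to $u_{i,0}$, unguarded;
\item from $u_{i,j-1}$ to $u_{i,j}$, guarded by the $j$th clause;
\item from the $j$th clause to $w_j$, guarded by $\ell$, for each literal $\ell$ of that clause.
\end{itemize}
We have $|A|=|B|$. In a successful run, every literal and every clause sends exactly one packet, and can serve as a guard only before doing so. Exactly one literal of the $i$th variable sends its packet to $u_{i,0}$, and we declare it false. No $u_{i,j}$ falls below $c$, since it could not recover. So the packet of the false literal passes through $u_{i,0},\ldots,u_{i,m}$ in order, and it reaches $u_{i,j}$ before the $j$th clause sends. Consequently, all false literals have sent their packets before any clause does, and the guard used by each clause is a true literal. Conversely, given a satisfying assignment, move the packets of the false literals first, then those of the clauses, and then those of the true literals. This is possible because $t-1\geq e$ and $c\geq e$.

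\step{Case 7: A non-contracting $E\I F$ has $E(z)=t>c$ for some $z$.}
Let $y$ be an output of $E\I F$, possibly equal to $z$. For each literal $\ell$, take a disjoint copy of the formula, with $z_\ell$ and $y_\ell$ in place of $z$ and $y$. The copy starts with and needs its antecedent less one token of $z_\ell$. Each variable starts with $e+d$ and has arcs to $z_\ell$ for both its literals $\ell$. Each clause starts with $c$, needs $c+d$, and has arcs from $y_\ell$ for all its literals $\ell$.

A variable sends at most one packet. If $z_\ell$ receives it, then $y_\ell$ can be increased at will and can supply all clauses containing $\ell$. If not, $y_\ell$ never increases, so it sends nothing in a successful run. Hence a successful run exists iff the clauses are satisfiable.

\smallskip
If none of the seven cases applies, then $\cC\subseteq\cT_{d,e,c}$.
\end{proof}

\begin{remark}
(a)
The classes $\cN$ and $\cT_{d,e,c}$ are pairwise incomparable. Unless $\mathrm{P}=\mathrm{NP}$, they are therefore exactly the maximal classes with entailment in P. In particular, entailment is NP-hard for every class properly containing $\cN$.

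(b)
Each of $x\I y$, $xy\I yy$, and $xxy\I xyy$ generates a tractable class, while any two of them generate an NP-hard one by Cases~4 and~5. The formula $xx\I xy$ alone generates an NP-hard class by Case~3.
\end{remark}

\section{Polynomial vs.\ Exponential Space}\label{sec:space}
We now ask which classes are as hard as the whole logic. A non-trivial formula $E\I F$ is called
\begin{itemize}
\item \emph{growing} if $|F|>|E|$;
\item an \emph{amplifier} if some input weight is less than the sum of the output weights;
\item an \emph{attenuator} if some output weight is less than the sum of the input weights;
\item a \emph{join} if it has at least two inputs;
\item a \emph{fork} if it has an input and at least two outputs.
\end{itemize}
One formula may be of several of these five kinds. We begin with the upper bounds.

\begin{theorem}[polynomial space]\label{th:pspace}
$\Ent(\cC)$ is in $\mathrm{PSPACE}$ in each of the following cases:
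\begin{itemize}
\item[\rm(i)] $\cC$ has no growing formula;
\item[\rm(ii)] $\cC$ has no amplifier;
\item[\rm(iii)] $\cC$ has no attenuator;
\item[\rm(iv)] $\cC$ has no join;
\item[\rm(v)] $\cC$ has no fork and all its contracting formulas are pure.
\end{itemize}
\end{theorem}
\begin{proof}
Let $n$ be the number of attributes in the instance, and let $K\geq1$ bound $|A|$, $|B|$, and the sizes of both sides of all formulas in $\Gamma$. For (i)--(iv), we use a nondeterministic procedure with a parameter $H\geq K$. It stores a map $W$ with values in $\{0,\ldots,H\}\cup\{\infty\}$, starts with $A$, and accepts when $W\geq B$. It may apply a formula and then truncate finite values above $H$ to $H$. It may also \emph{accelerate} an applicable formula all of whose inputs have value $\infty$, by setting its outputs to $\infty$.

An accelerated formula decreases no finite value, so it can be repeated any number of times. By induction, $\Gamma\vdash A\I X$ for every multiset $X\leq W$, and the procedure is sound. By Savitch's theorem, it remains to find an $H$ with polynomially many bits for which the procedure can follow some successful run, if there is one.

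\step{Case (i).}
The number of tokens never increases, so $H=K$ suffices.

\step{Case (ii).}
Follow a successful run, accelerating each of its steps whenever possible. In any other step, an input with a finite value loses at least as much as all outputs gain. The sum of the finite values never increases, and $H=K$ suffices again.

\step{Case (iii).}
Take a shortest successful run $W_0,\ldots,W_T$, and put
\begin{align*}
  M_\tau(p)=\min_{\sigma\geq\tau}W_\sigma(p), \qquad
  D_\tau(p)=W_\tau(p)-M_\tau(p).
\end{align*}
Then $M_\tau$ is non-decreasing in $\tau$, $D_T$ is zero, and
\begin{align*}
  D_{\tau-1}(p)=\max\bigl(0,\,D_\tau(p)+W_{\tau-1}(p)-W_\tau(p)\bigr).
\end{align*}
If the input weights of step $\tau$ sum to $l$ and its outputs $p$ have weights $g_p$, we get
\begin{align*}
  |D_{\tau-1}|-|D_\tau|=l-\textstyle\sum_p\min(g_p,D_\tau(p))\leq K.
\end{align*}
Suppose this difference is positive. Since each $g_p\geq l$, every output has $D_\tau(p)<g_p$, and so $M_\tau(p)>W_{\tau-1}(p)\geq M_{\tau-1}(p)$. Moreover, some output has $M_\tau(p)<2K$. Otherwise, deleting step $\tau$ would leave at least $K$ tokens in each of its outputs for the rest of the run and would decrease nothing else, giving a shorter successful run. Thus each step with a positive difference raises some $M_\tau(p)$ to a new value below $2K$. There are at most $2Kn$ such steps, and so $|D_\tau|\leq2K^2n$ for all $\tau$.

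Put $H=2K^2n+K$. An attribute last truncated at time $\sigma$ has value at least $H-D_\sigma(p)\geq K$ afterwards. Hence the procedure can follow the run and accept.

\step{Case (iv).}
Put $h_j=K(K+1)^{n-j}$ for $0\leq j\leq n$, and $H=h_0$. We follow a successful run while maintaining a set $S$ of attributes, initially empty. Outside $S$, our values equal those of the run. In $S$, they are at least $h_{|S|}\geq K$. An attribute is added to $S$ whenever it is truncated.

A step with no input in $S$ is performed as it stands. A step whose input and outputs are all in $S$ is skipped. Any other step has its only input in $S$ and an output outside $S$. We perform it $h_{|S|+1}$ times and add its outputs to $S$. This is possible because only the input decreases, and it retains at least $h_{|S|}-Kh_{|S|+1}=h_{|S|+1}$ tokens. The invariant is preserved, and it gives acceptance at the end.

\step{Case (v).}
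Guess $k\leq n$ and non-contracting formulas $E_i\I F_i\in\Gamma$ for $1\leq i\leq k$. Let $\Omega_i$ be the set of outputs of the first $i$ of them, and put $E_0=A$ and $E_{k+1}=B$. Take disjoint copies of the attributes numbered $0,\ldots,k$. Let $X^{(i)}$ denote the multiset $X$ written in copy $i$, with the attributes of $\Omega_i$ erased. Let $\Gamma'$ consist of all $E^{(i)}\I F^{(i)}$ for contracting $E\I F\in\Gamma$, and of the \emph{transfers} $p^{(i-1)}\I p^{(i)}$ for $p\notin\Omega_i$. We claim that $\Gamma\vdash A\I B$ iff for some guess
\begin{align}
  \Gamma'\vdash E_0^{(0)}E_1^{(1)}\cdots E_k^{(k)}\I
  E_1^{(0)}E_2^{(1)}\cdots E_{k+1}^{(k)}. \label{eqn:copies}
\end{align}
Given a successful run of $\Gamma$, cut it at each non-contracting step which has an output that no earlier non-contracting step had, and guess the formulas of these steps. Perform the contracting steps of the $i$th piece in copy $i$, leave $E_{i+1}^{(i)}$ there, and transfer the surplus outside $\Omega_{i+1}$ to the next copy if $i<k$. This proves \eqref{eqn:copies}. Conversely, a successful run of $\Gamma'$ can be sorted so that it works in copy $0$, then transfers to copy $1$, then works in copy $1$, and so on. Indeed, a copy is not harmed by receiving earlier or by sending later. The sorted run yields a successful run of $\Gamma$ if we apply $E_i\I F_i$ sufficiently many times before the $i$th piece.

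Every consequent in $\Gamma'$ contains at most one attribute. Adding $p\I\top$ for all $p$ turns \eqref{eqn:copies} into a question of exact reachability. After swapping the sides of all formulas, as well as the initial and final multisets, it is decidable in PSPACE by~\cite{MaWe}.
\end{proof}

For the lower bound, we have to convert tokens at prescribed exact rates. Composing formulas in series does not suffice: no non-empty product of the rates $3/2$ and $3/4$ equals $1$. Forks let us add rates, and joins let us add their reciprocals, but each use brings in an unwanted constant factor. The following assertion shows that these factors can always be cancelled.

\begin{theorem}[exact ratios]\label{th:ratios}
Let $R$ be a set of positive rationals which is closed under products and contains numbers $a>1$ and $b<1$. Suppose there is $\gamma\in R$ such that $\gamma(r+s)\in R$ and $\gamma/(1/r+1/s)\in R$ for all $r,s\in R$. Then $R$ contains all positive rationals.
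\end{theorem}
\begin{proof}
For $r_1,\ldots,r_j\in R$ with $1\leq j\leq2^h$, we have
\begin{align}
  \gamma^h(r_1+\cdots+r_j)\in R \quad\text{and}\quad
  \gamma^h/(1/r_1+\cdots+1/r_j)\in R. \label{eqn:sums}
\end{align}
For $j=1$, this holds because $\gamma\in R$. Otherwise, split the terms into two halves and use induction on $h$. Put $H=2^h$ with $h\geq1$. Taking all $r_i=\gamma$, we see that $\gamma^{h+1}j$ and $\gamma^{h+1}/j$ are in $R$ for $1\leq j\leq H$. Now let $\xi>0$ be a sum of at most $H^3$ fractions $1/j$ with $j\leq H$, repetitions allowed. Applying \eqref{eqn:sums} with $3h$ in place of $h$, we get $\gamma^{4h+1}\xi\in R$ and $\gamma^{4h+1}/\xi\in R$.

Let $L=\mathrm{lcm}(1,\ldots,H)$. The numbers $L/j$ for $j\leq H$ have greatest common divisor $1$. So for every integer $N$, there are integers $z$ and $0\leq a_j<j$ with
\begin{align*}
  N/L=z+\textstyle\sum_{j=2}^{H}a_j/j.
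\end{align*}
If $HL\leq N\leq H^2L$, then $z>0$, and $N/L$ is a sum of fractions $1/j$ with $j\leq H$. There are at most $H^3$ of them because each is at least $1/H$. Therefore,
\begin{align}
  \gamma^{8h+2}\,N/N'\in R \quad\text{for all integers } N,N'\in[HL,H^2L].
  \label{eqn:quot}
\end{align}

Fix a positive rational $q$, and put $\kappa=\max(a,1/b)$. For each $h$, there are $\theta\in\{a,b\}$ and a non-negative integer $i=O(h)$ such that $q/(\gamma^{8h+2}\theta^i)$ lies in $[1/\kappa,\kappa]$. This number has the form $u/v$ with positive integers $u,v\leq H^C$, where $C$ does not depend on $h$. Every prime $p$ contributes a factor greater than $H/p$ to $L$, so $L$ eventually exceeds any fixed power of $H$. Choose $h$ with $L\geq H^C$ and $H\geq2\kappa$, and put $w=\lceil HL/\min(u,v)\rceil$. Then $wu$ and $wv$ lie between $HL$ and $2\kappa HL\leq H^2L$. By \eqref{eqn:quot}, $q=\theta^i\gamma^{8h+2}(wu)/(wv)\in R$.
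\end{proof}

\begin{theorem}[exponential space]\label{th:hard}
If $\cC$ contains a growing formula, an amplifier, an attenuator, a join, and a fork, then $\Ent(\cC)$ is $\mathrm{EXPSPACE}$-complete.
\end{theorem}
\begin{proof}
Only hardness has to be shown. By Remark~\ref{rem:restr}\,(b), we may use available formulas freely. We build uniform theories only, and describe their behavior with bases removed (Theorem~\ref{th:bases}).

\step{Wires.}
A \emph{wire} is a uniform theory with an \emph{entry}, which is never an output, and an \emph{exit}, which is never an input, obtained by the following rules. All formulas used are available and have no tests. The parts are disjoint except for the stated identifications.
\begin{itemize}
\item[(W1)]
  A move with input weight $l$ and output weight $g$ is a wire.
\item[(W2)]
  For wires $U_1,U_2$, the \emph{series} $U_1;U_2$ identifies the exit of $U_1$ with the entry of $U_2$.
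\item[(W3)]
  Take a formula with one input, of weight $l$, and outputs of weights $g_1,\ldots,g_s$. Take wires $U_1,\ldots,U_s$ having the same base at their exits. The input is the new entry, the $j$th output is the entry of $U_j$, and all exits are merged into the new exit.
\item[(W4)]
  Take a formula with inputs of weights $l_1,\ldots,l_s$ and one output, of weight $g$. Take wires $U_1,\ldots,U_s$ having the same base at their entries. All entries are merged into the new entry, the exit of $U_j$ is the $j$th input, and the output is the new exit.
\end{itemize}
The conditions on bases ensure uniformity. Let $f(k)$ be the greatest number of tokens which a wire can deliver to its exit, starting from $k$ tokens at its entry and none elsewhere. The function $f$ is monotone. It is computed as follows, and we define the \emph{ratio} $r$ of the wire alongside it; $f_j$ and $r_j$ belong to $U_j$.
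\begin{align*}
  &\text{(W1)} & f(k)&=g\lfloor k/l\rfloor, & r&=g/l,\\
  &\text{(W2)} & f(k)&=f_2(f_1(k)), & r&=r_1r_2,\\
  &\text{(W3)} & f(k)&=\textstyle\sum_jf_j(g_j\lfloor k/l\rfloor), &
    r&=\textstyle\sum_jg_jr_j/l,\\
  &\text{(W4)} & f(k)&=g\max_{k_1+\cdots+k_s\leq k}\,\min_j\lfloor f_j(k_j)/l_j\rfloor, &
    r&=g\big/\textstyle\sum_j(l_j/r_j).
\end{align*}
We claim that every wire has a \emph{period}, a positive integer $P$ such that
\begin{align}
  f(k)\leq rk, \quad\text{with equality iff } P \text{ divides } k. \label{eqn:period}
\end{align}
We use induction, denoting the period of $U_j$ by $P_j$. The inequality is immediate for (W1)--(W3). In (W4), applying the last formula $i$ times requires $k_j\geq il_j/r_j$ for all $j$, and so $gi\leq rk$. Equality holds iff all of the following are integers: $k/l$ in (W1); $k/P_1$ and $r_1k/P_2$ in (W2); $k/l$ and all $g_jk/(lP_j)$ in (W3); $i=rk/g$ and all $il_j/(r_jP_j)$ in (W4). Each time, finitely many fixed rational multiples of $k$ are required to be integers. Such a condition defines the multiples of one positive integer, which proves~\eqref{eqn:period}.

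\step{All ratios occur.}
The set $R$ of ratios of wires is non-empty and closed under products. Restrict an amplifier to its lightest input and all its outputs. Using it in (W3) with copies of one wire multiplies the ratio of that wire by a constant greater than $1$. By iteration, $R$ contains a number greater than $1$. Dually, an attenuator used in (W4) gives a number less than $1$.

Restrict a fork to an input of weight $l$ and outputs of weights $g_1,g_2$. It has further restrictions $\mu_1,\mu_2$ which are moves of ratios $g_1/l$ and $g_2/l$. For any wires $U_1,U_2$, the wires $U_1;\mu_2;\mu_1$ and $U_2;\mu_1;\mu_1$ have the same base at their exits. Rule (W3) combines them into a wire of ratio $\rho(r_1+r_2)$, where $\rho=g_1^2g_2/l^3\in R$. Dually, restrict a join to inputs of weights $l_1,l_2$ and an output of weight $g$, and let $\nu_1,\nu_2$ be the corresponding moves. Rule (W4) applied to $\nu_1;\nu_2;U_1$ and $\nu_1;\nu_1;U_2$ gives the ratio $\sigma/(1/r_1+1/r_2)$, where $\sigma=g^3/(l_1^2l_2)\in R$. Theorem~\ref{th:ratios} applies with $\gamma=\rho\sigma$, so every positive rational is the ratio of a wire.

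\step{Rounding.}
For each of the forms $x\I y$, $x\I yz$, and $xy\I z$, fix an available formula without tests which has the same numbers of inputs and outputs, and call it the \emph{core} of the form. For each input weight $l$ of a core, fix a wire of ratio $l$. For each output weight $g$ of a core, fix a wire of ratio $1/g$. Let $Q$ be a common multiple of the periods of these wires.

Take a wire of ratio $1/Q$ followed by a wire of ratio $Q$. This series has ratio $1$, and its period $P$ is a multiple of $Q$ because $f(k)=k$ forces the first wire to deliver exactly $k/Q$ tokens. By \eqref{eqn:period} and monotony, $f$ fixes the multiples of $P$ and satisfies $P\lfloor k/P\rfloor\leq f(k)<k$ for all other $k$. Hence $P$ copies of this wire in series form a wire $Z$ whose function is exactly $k\mapsto P\lfloor k/P\rfloor$. Everything constructed so far depends on $\cC$ only.

\step{The reduction.}
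Let $\Delta$ be a theory of formulas of the three forms above. Replace each $\delta\in\Delta$ by a \emph{block} built around a fresh copy of its core. Each input of $\delta$ is connected to the corresponding input of the core by $Z$ followed by the fixed wire of ratio $l$. Each output of the core is connected to the corresponding output of $\delta$ by the fixed wire of ratio $1/g$ followed by $Z$. The resulting theory $\Gamma$ has size linear in that of $\Delta$. It is uniform, because the attributes of $\Delta$ occur only as entries and exits of copies of $Z$. We show that
\begin{align*}
  \Delta\vdash A\I B \quad\text{iff}\quad \Gamma^\circ\vdash A^P\I B^P.
\end{align*}
Since $Q$ divides $P$, a block can turn $P$ tokens at each input of $\delta$ into $P$ tokens at each output. This gives the only-if part.

Conversely, take a successful run of $\Gamma^\circ$. At any moment, let $n_\delta$ be the greatest integer such that the block of $\delta$ has so far taken at least $Pn_\delta$ tokens from each input of $\delta$. Owing to $Z$, its core has been applied at most $Pn_\delta$ times. So the block has delivered at most $Pn_\delta$ tokens to each output. Writing $\delta$ as $E_\delta\I F_\delta$, consider the integer vector
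\begin{align*}
  V=A+\textstyle\sum_{\delta}n_\delta\,(F_\delta-E_\delta).
\end{align*}
For each attribute $p$ of the original instance, $P\cdot V(p)$ is at least the current number of tokens in $p$. Thus $V$ starts as $A$, is always non-negative, and ends with $V\geq B$. One step of $\Gamma^\circ$ changes $V$ by a non-negative multiple of a single $F_\delta-E_\delta$. As $\delta$ is pure and $V$ stays non-negative, this change is a sequence of steps of $\Delta$. Hence $\Delta\vdash A\I B$.
\end{proof}

Theorems~\ref{th:pspace} and~\ref{th:hard} settle every class which contains a fork, and every class whose contracting formulas are pure. For such a class, entailment is EXPSPACE-complete if all five kinds are present, and is in PSPACE otherwise.

\begin{example}
For positive integers $a,b$, let $\cC$ be the class generated by
\begin{align*}
  x^ay^a\I z^bu^b.
\end{align*}
Then $\Ent(\cC)$ is EXPSPACE-complete if $a<b<2a$, and is in PSPACE otherwise. For $\cC\cup\cN$, the condition becomes $a/2<b<2a$. In particular, $xy\I zu$ alone is in PSPACE, but adding the non-contracting formulas to it yields the full complexity of the logic.

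None of the five kinds is redundant. Each of the following sets generates a class in PSPACE which has all kinds except the one indicated:
\begin{center}
\begin{tabular}{l@{\qquad}l}
  $\{xy\I zu\}$ & no growing formula,\\
  $\{xx\I yz,\ xy\I z,\ x\I xy\}$ & no amplifier,\\
  $\{x\I yz,\ xy\I zz\}$ & no attenuator,\\
  $\{x\I yz,\ xx\I y\}$ & no join,\\
  $\{xy\I z,\ x\I yy\}$ & no fork.
\end{tabular}
\end{center}
\end{example}

We close this section by showing that purity cannot be omitted from Theorem~\ref{th:pspace}\,(v). Without forks, a step cannot both advance a control token and increment a counter. With tests, however, a counter can still be doubled under control, and this turns out to be enough.

\begin{theorem}[hardness without forks]\label{th:tests}
For the class $\cC$ generated by $xy\I z$, $x\I yy$, and $zx\I zy$, the problem $\Ent(\cC)$ is $\mathrm{EXPSPACE}$-complete.
\end{theorem}
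\begin{proof}
Consider nondeterministic programs with Boolean variables and with counters over $\mathbb{N}$. A counter can be \emph{decremented}, which blocks at $0$, or \emph{weakly doubled}, which replaces its value by any value at most twice as large. There are no other operations on counters. We first translate reachability of the last line of such a program to $\Ent(\cC)$, and then show that it is EXPSPACE-hard.

\step{Translation.}
Each line is an attribute, and these attributes together hold one control token. A jump is a formula $q\I q'$, which we may use by Remark~\ref{rem:restr}\,(b). A Boolean variable $b$ is a token in $b_0$ or $b_1$. The test $b=i$ is $b_iq\I b_iq'$. The assignment $b:=i$ consists of the same formula and $qb_{1-i}\I qb_i$. A counter is represented by attributes $x,x',x''$ and the formula $x'\I x''x''$. Its value is $W(x)+2W(x')+W(x'')$, which this formula preserves. A decrement is $qx\I q'$. A weak doubling uses a fresh control attribute $\hat q$ and the formulas
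\begin{align*}
  qx\I qx', \qquad q\I\hat q, \qquad \hat qx''\I\hat qx, \qquad \hat q\I q'.
\end{align*}
Nothing enters $x$ while the control token is in $q$, so the value at most doubles. It can be doubled exactly, with all tokens returned to $x$. Thus every run gives an execution, and every execution with exact doublings gives a run. The program below will have an accepting execution with exact doublings whenever it has any.

\step{Registers.}
We simulate a Turing machine on a binary tape of $2^n$ cells, with $n$ given in unary. For $0\leq i\leq n$, put $N_i=2^{2^i}$. We shall define procedures $\Sub_i(x)$ intended to subtract $N_i$ from a counter $x$. In this paragraph and the next, assume that all calls of $\Sub_i$ do so, and write $N=N_i$. A \emph{register of level $i$} is a pair of counters $y,\bar y$. Put $u=y-N-1$ and $\bar u=\bar y-N-1$. The register is \emph{good} if $u,\bar u\geq0$ and $u+\bar u=N-1$, in which case it stores the $2^i$-bit word $u$. It is \emph{spoiled} if $u<0$, $\bar u<0$, or $u+\bar u<N-1$.

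For bits $b,b'$, a \emph{shift} doubles $y$, calls $\Sub_i(y)$ exactly $1+b$ times, and decrements $y$ exactly $1-b'$ times. It then does the same to $\bar y$, with $1-b$ and $1-b'$ in place of $b$ and $b'$. The new values of $u$ and $\bar u$ are at most
\begin{align*}
  2u-bN+b' \qquad\text{and}\qquad 2\bar u-(1-b)N+(1-b'),
\end{align*}
with equality for exact doublings. These bounds show that a spoiled register stays spoiled. A good register stays good if both doublings are exact and $b$ is the leading bit of $u$, and it becomes spoiled otherwise. In the former case, the leading bit is removed and $b'$ is appended. By guessing $b$ in each of $2^i$ shifts, the program can therefore \emph{scan} the word, reading and rewriting it bit by bit. The position is kept in Boolean variables. In particular, treating the first bit read as the least significant one, a scan can add $1$ modulo $N$ and report an overflow.

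\step{The program.}
There are two registers of each level. The procedure $\Sub_0(x)$ decrements $x$ twice. The procedure $\Sub_{i+1}(x)$ uses the registers of level $i$, both storing zero, as one counter modulo $N_i^2=N_{i+1}$. It alternates decrementing $x$ and advancing this counter until the counter overflows, which leaves both registers at zero again. No procedure calls itself, directly or indirectly. So each is written once, with its argument and return address kept in Boolean variables, and the program has polynomial size.

All counters start with $2$. The main program has three phases.
\begin{enumerate}
\item
  For each register of each level $i$, repeat $2^i$ times: double $y$, decrement $y$, and double $\bar y$. Exact doublings give $y=N_i+1$ and $\bar y=2N_i$, a good register storing zero. Otherwise, the register is spoiled.
\item
  Write the input into a register of level $n$ and simulate the machine on it, one scan per step. The state and the head position are kept in Boolean variables. If the machine accepts, overwrite the register with zeros and continue.
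\item
  For $i=n,\ldots,0$ and each register of level $i$, subtract $N_i+1$ from $y$ and $2N_i$ from $\bar y$, using $\Sub_i$. Then accept.
\end{enumerate}
Note that $\Sub_i$ uses only registers of levels below $i$, so no register is used after its turn in phase~3.

If the machine accepts, exact doublings and correct guesses give an accepting execution. Conversely, take an accepting execution. We show by induction on $i$ that every call of $\Sub_i$ subtracts exactly $N_i$. This is clear for $i=0$. If it holds for $i$, then a register of level $i$ can pass phase~3 only with $u\geq0$ and $\bar u\geq N_i-1$, and hence only if it is not spoiled. So the registers of level $i$ were good after phase~1 and after every shift, and all their scans were correct. For $i<n$, this gives the claim for $i+1$. For $i=n$, it shows that the simulation was correct, and so the machine accepts.
\end{proof}

\section{Related Work}\label{sec:relwork}
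The logic, its rewriting characterization, and the tractability of $\cN$ are due to Vychodil~\cite{Vy}. The correspondence between Petri nets and Horn fragments of logics without contraction is older, see Kanovich~\cite{Kan}. We claim no novelty for the EXPSPACE-completeness of unrestricted entailment, which follows from~\cite{Li,Ra}. The plan of classifying a problem over all sets of admitted constraints goes back to Schaefer~\cite{Sch}.

The closest earlier results concern individual classes of nets. Reachability is PSPACE-complete for nets which preserve the number of tokens~\cite{JoLaLi}, and Theorem~\ref{th:pspace}\,(i) is the familiar argument for the upper bound. It is NP-complete for communication-free nets~\cite{Es}. Mayr and Weihmann~\cite{MaWe} showed that reachability and coverability are PSPACE-complete when every transition has at most one incoming arc, of any weight. Raskin, Weil-Kennedy, and Esparza~\cite{RaWeEs} showed the same for branching immediate observation nets, whose transitions consume one token and may test another. For coverability, Theorem~\ref{th:pspace}\,(iv) extends both upper bounds by allowing weights and tests together. No such extension exists for exact reachability. Indeed, adding the formulas $p\I\top$ in Theorem~\ref{th:tests} and swapping sides shows that reachability is EXPSPACE-hard for nets in which every transition decreases at most one place.

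Alaniz et al.~\cite{Al} study reachability in chemical reaction networks under restrictions such as the numbers of reactants and products. Reductions from matching problems, like the one in Case~1 of Theorem~\ref{th:np}, are standard in that setting. The sizes of the two sides do not determine the complexity of a shape, as $xy\I yy$ and $xx\I xy$ show. Classifications along other parameters are known for affine counter systems, by the admitted matrices~\cite{BlRa}, and for one-counter systems, by the target sets~\cite{ShSiZe}. We are not aware of an earlier classification of coverability over all shapes of transitions.

Several devices in our proofs are borrowed. Acceleration to $\infty$ comes from Karp and Miller~\cite{KaMi}, and disregarding sufficiently large values comes from Rackoff~\cite{Ra}. In Theorem~\ref{th:tests}, weak doubling is that of Hopcroft and Pansiot~\cite{HoPa}, and the levels of repeated squaring are Lipton's~\cite{Li}. Postponing all checks to the end of the run is also common in lower bounds for counter programs, see, e.g.,~\cite{Cz}. What that proof adds is the register which works without increments.

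\section{Conclusion and Open Problems}\label{sec:concl}
For classes of MFDs closed under renaming, entailment is in P for the subclasses of $\cN$ and of the classes $\cT_{d,e,c}$, and is NP-hard for all others. Among the classes which contain a fork or whose contracting formulas are pure, it is EXPSPACE-complete when five kinds of formulas are present, and is in PSPACE otherwise.

The following questions remain open:
\begin{itemize}
\item
  the boundary between PSPACE and EXPSPACE for classes which have no fork, have the other four kinds, and contain a contracting formula that is not pure (Theorem~\ref{th:tests} gives a hard class of this type);
\item
  the boundary between NP and PSPACE among the classes covered by Theorem~\ref{th:pspace}, which may depend on the encoding of multiplicities;
\item
  the analogous classification when the formula to be derived must belong to the class as well.
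\end{itemize}

\end{document}
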